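# Gradient Flow Needs Superlinear Over-parametrization in Smoothed Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many components gradient methods need in order to fit a smoothed third-order tensor of rank $r$. Arvanitakis, Srinivas and Vijayaraghavan (2026) asked whether iterative methods such as alternating least squares or gradient descent can require $r^{1+c}$ components for a constant $c>0$. We prove that this happens for gradient flow from small random initialization. We construct smoothed rank-$r$ tensors on which, with up to $r^{1.26}$ components, the flow converges to a local minimum of relative error $1-o(1)$. This holds for almost every initial direction once the initialization scale is small enough. Our tensors are close to the matrix multiplication tensor. They have low rank because of fast matrix multiplication, while gradient flow learns the terms of the schoolbook algorithm one at a time.

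## 1 Introduction

Local search often succeeds on non-convex problems once the model is larger than the target. How much larger it has to be is a basic question in the theory of feature learning, and tensor decomposition is one of the simplest settings in which to ask it. We are given a tensor
$$T^*=\sum_{q=1}^r a_q\otimes b_q\otimes c_q\in\mathbb R^{d\times d\times d}$$
with $r\le d$, and we fit it with $k\ge r$ components by minimizing
$$L(\theta)=\frac12\Big\|T^*-\sum_{p=1}^k x_p\otimes y_p\otimes z_p\Big\|_F^2 .$$

Wang et al. (2020) showed that about $r^{7.5}\log d$ components suffice for a modified gradient descent on the symmetric version of this problem. Arvanitakis et al. (2025) showed that $O(r^2)$ components suffice for alternating least squares (ALS). Arvanitakis et al. (2026) then posed the following open problem for ALS, gradient descent and similar methods: prove global convergence from random initialization with $k=o(r^2)$, or prove that $k=\Omega(r^{1+c})$ is necessary for some constant $c>0$.

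Their question concerns *smoothed* tensors, whose factors are perturbed by Gaussian noise of size $1/\mathrm{poly}(r)$. A lower bound therefore cannot rely on an exact symmetry or an invariant subspace. It also has to show that the algorithm reaches a bad solution from a random start, and stays there.

In this paper we prove such a lower bound for gradient flow with small initialization (Theorem 1), and for gradient descent with small steps (Corollary 1). The number of components must be at least $r^{3/\omega-o(1)}$, where $\omega<2.376$ is the exponent of matrix multiplication. With $k\le r^{1.26}$, the flow fails with probability tending to one as the initialization scale tends to zero, and it explains only a vanishing fraction of $\|T^*\|_F^2$. The instances are computationally easy. Their $r$ terms have nearly equal norms and their factor matrices have polynomial condition number, so simultaneous diagonalization decomposes them in polynomial time (see Bhaskara et al., 2014). Our result does not cover ALS.

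### 1.1 Our approach and technique

From a small initialization, components become large one at a time, each along a local maximizer of the current residual. This is a deflation process. If a tensor is a sum of $N$ suitably orthogonal terms and deflation can only find these terms, then it needs $N$ components. The rank of the tensor may be much smaller. The $n\times n$ matrix multiplication tensor has $N=n^3$ such terms and rank $n^{\omega+o(1)}$. We call these $N$ terms *decoys*. Three more ideas are needed to turn this observation into a lower bound for smoothed tensors.

**Rigid decoys.** Schoolbook terms share factors. They can therefore be mixed without changing the loss, and smoothing could make the flow drift along these flat directions. We attach a two-dimensional label to each factor so that no two factors are parallel. This multiplies our bound on the rank by 8. After any proper subset of the labelled terms is removed, the remaining terms are the only local maximizers of positive value.

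**Guarding weak directions.** Smoothing creates directions in which the residual is tiny but nonzero, and a component could get caught at a local maximizer there. We add a small guard tensor that makes all such critical points unstable.

**Local stability.** Fitted components keep moving while later ones grow. We show that every block of coordinates relaxes toward the value of a single map, which is a contraction in a maximum norm. This controls components of very different sizes at once, and for all time.

### 1.2 Related works

**Over-parametrized tensor decomposition.** Besides their upper bound, Wang et al. (2020) constructed a special tensor with spurious local minima at every large width. These minima are not strict, and they are not shown to be reached from a random start. Zhang et al. (2026) report partial progress on both directions of the open problem. We know of no published lower bound of the form $r^{1+c}$ for unmodified gradient flow on smoothed tensors.

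**Incremental learning.** Greedy behavior from small initialization was studied by Li et al. (2021) for matrices and by Razin et al. (2021) for tensors. Ge et al. (2021) proved that a modified gradient flow performs deflation on orthogonal tensors. We use their division of the analysis into power dynamics for small components and local stability for fitted ones. Yarotsky et al. (2026) identified the vanishing-initialization limit for diagonal tensors. The limit process in Section 5.3 has the form of the alternating gradient flows of Kunin et al. (2025). Our residuals are not orthogonally decomposable, so we prove convergence to this process directly.

**Matrix multiplication and orthogonality.** Decompositions in which any two terms are orthogonal in at least two factors were studied by Vannieuwenhoven et al. (2014). Ribot et al. (2024) related them to successive rank-one approximation. Derksen (2016) showed that the schoolbook algorithm attains the nuclear norm of the matrix multiplication tensor, although it does not attain its rank (Strassen, 1969).

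### 1.3 Outline

Section 2 fixes the notation and the problem. Section 3 describes the dynamics of a small component, and Section 4 constructs the hard instance. Section 5 states the main theorem and the lemmas behind it. Section 6 discusses limitations. All proofs are in the appendix.

## 2 Preliminaries

**Notations.** We write $\|x\|$ for the Euclidean norm, $\bar x=x/\|x\|$, and $P_W$ for the orthogonal projection onto a subspace $W$. For a matrix $A$, $\|A\|$ is the operator norm, $\sigma_r(A)$ is the $r$-th singular value and $\mathrm{col}(A)$ is the column space. We identify a tensor $R$ with the trilinear form $R(x,y,z)=\langle R,x\otimes y\otimes z\rangle$. Thus $R(\cdot,y,z)$ is a vector and the *slice* $R(x,\cdot,\cdot)$ is a matrix.

**Problem setup.** An instance is given by deterministic vectors $a_q^0,b_q^0,c_q^0\in\mathbb R^d$ for $q\in[r]$. The factors $a_q,b_q,c_q$ are obtained by adding independent $\mathcal N(0,\rho^2I_d/d)$ vectors, and they form the columns of matrices $A,B,C$.

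We call $\theta_p=(x_p,y_p,z_p)$ a component. Gradient flow $\dot\theta=-\nabla L(\theta)$ is
$$\dot x_p=R(t)(\cdot,y_p,z_p),\qquad \dot y_p=R(t)(x_p,\cdot,z_p),\qquad \dot z_p=R(t)(x_p,y_p,\cdot),\tag{1}$$
where the residual $R(t)$ is the target minus the model. We start from $\theta(0)=\delta\xi$, where $\delta>0$ and $\xi\in\mathbb R^{3dk}$ has a density, for example a standard Gaussian.

The flow exists for all time because $\int\|\dot\theta\|^2\,dt\le L(\theta(0))$. It conserves $\|x_p\|^2-\|y_p\|^2$ and $\|y_p\|^2-\|z_p\|^2$. Flipping the signs of two factors of a component is a symmetry of the flow, which we use freely.

**Known results.** We use three standard facts.

- **(F1)** For every $\omega_0>\omega$ there is $n_0\ge2$ such that the real tensor $\mathrm{tr}(XYZ)$ on $n_0\times n_0$ matrices has rank at most $n_0^{\omega_0}$. Moreover $2\le\omega<2.376$ (Coppersmith and Winograd, 1990).
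- **(F2)** Let $Z$ be a $d'\times r$ matrix of independent standard Gaussians, with $d'\ge r$. Each of the events $\|Z\|\ge\sqrt{d'}+\sqrt r+s$ and $\sigma_r(Z)\le\sqrt{d'}-\sqrt r-s$ has probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001).
- **(F3)** Every trajectory of the gradient ascent flow of a real-analytic function on a sphere converges to a critical point (Łojasiewicz, 1984). For almost every starting point, the Riemannian Hessian at the limit is negative semidefinite (Lee et al., 2019, applied to the time-one map).

## 3 Power dynamics and stable triples

A very small component has almost no effect on the residual. If the residual is a fixed tensor $R$, then by (1) the component $\vartheta=(x,y,z)$ follows the *power dynamics*
$$\frac{d\vartheta}{d\tau}=\nabla R(\vartheta)=\big(R(\cdot,y,z),\,R(x,\cdot,z),\,R(x,y,\cdot)\big).\tag{2}$$
Its typical limiting directions satisfy the second-order conditions for a local maximum.

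**Definition 1.** Unit vectors $(x,y,z)$ form a *stable triple* of $R$ with value $\sigma>0$ if
$$R(\cdot,y,z)=\sigma x,\qquad R(x,\cdot,z)=\sigma y,\qquad R(x,y,\cdot)=\sigma z,\tag{3}$$
and for all $x'\perp x$, $y'\perp y$, $z'\perp z$,
$$2\big[R(x',y',z)+R(x',y,z')+R(x,y',z')\big]\le\sigma\big(\|x'\|^2+\|y'\|^2+\|z'\|^2\big).\tag{4}$$

By (3), $(y,z)$ is a singular pair of $R(x,\cdot,\cdot)$. By (4) with $x'=0$, no other singular value is larger. The same holds in the other two modes, so
$$\|R(x,\cdot,\cdot)\|=\|R(\cdot,y,\cdot)\|=\|R(\cdot,\cdot,z)\|=\sigma.\tag{5}$$

**Lemma 1.** *Let $R\ne0$. For almost every starting point, the solution of (2) blows up in finite time. The norms of all three factors tend to infinity, and their directions converge to a stable triple of $R$.*

To control gradient flow, we therefore need to control the stable triples of every residual that can occur.

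## 4 Our construction

Fix $\omega_0\in(\omega,3)$. Let $n$ be the largest even integer with $C_1n^{\omega_0}\le r$, where $C_1\ge3$ is a sufficiently large constant depending on $\omega_0$. Put $N=n^3$. We assume throughout that $r$ is large and $d\ge4r$.

We write $O^*(g)$ for a quantity of norm at most $n^Kg$, and $\Omega^*(g)$ for a number that is at least $n^{-K}g$, where $K$ depends only on $\omega_0$. Tensors are measured in Frobenius norm. Our parameters are
$$\eta=n^{-6}/4,\qquad \epsilon=n^{-K_0},\qquad \gamma=\epsilon^8,\qquad 0<\rho\le\gamma^5 .$$
None of the hidden exponents $K$ depends on $K_0$, and we choose $K_0$ last, large compared with all of them.

**Decoys.** Let $V=(\mathbb R^2)^{n\times n}$, so that a vector $x\in V$ is an $n\times n$ array of blocks $x_{ij}\in\mathbb R^2$. Embed $V$ in $\mathbb R^d$, pick a unit vector $e\perp V$, and let $U=V\oplus\mathbb Re$. Define the labels
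$$g_i=\big(\cos(i/n^3),\ \sin(i/n^3)\big),\qquad i\in[n].$$
They satisfy $\|g_i-(1,0)\|\le n^{-2}$, and $0<\langle g_i,g_{i'}\rangle\le\mu:=1-n^{-6}/3$ for $i\ne i'$.

For $\alpha=(i,j,l)\in[n]^3$, define three unit vectors, each with one nonzero block:

- $\hat x_\alpha$ equals $g_l$ in block $(i,j)$;
- $\hat y_\alpha$ equals $g_i$ in block $(j,l)$;
- $\hat z_\alpha$ equals $g_j$ in block $(l,i)$.

For $S\subseteq[n]^3$, let
$$D_S=\sum_{\alpha\notin S}\hat x_\alpha\otimes\hat y_\alpha\otimes\hat z_\alpha,\qquad D=D_\varnothing .$$
If all labels were $(1,0)$, then $D$ would be the matrix multiplication tensor. Two properties follow directly from the definition.

- **(P1)** For $\alpha\ne\beta$, at most one of $\langle\hat x_\alpha,\hat x_\beta\rangle$, $\langle\hat y_\alpha,\hat y_\beta\rangle$, $\langle\hat z_\alpha,\hat z_\beta\rangle$ is nonzero, and all three lie in $[0,\mu]$.
- **(P2)** Fix $\alpha=(i,j,l)$. The triples $\beta\ne\alpha$ with $\langle\hat y_\alpha,\hat y_\beta\rangle\ne0$ or $\langle\hat z_\alpha,\hat z_\beta\rangle\ne0$ have the form $(i',j,l)$ or $(i,j',l)$. Their vectors $\hat x_\beta$ lie in distinct blocks, none of which is $(i,j)$. The cyclic analogues also hold.

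**Guard tensor.** Let $f\in V$ be the unit vector with $f_{ij}=(2/n,0)$ for $i\le n/2<j$, and all other blocks zero. Define a bilinear form on $V$, extended by zero to $\mathbb R^d$, by
$$M(y,z)=\langle y,f\rangle\langle z,f\rangle+\frac1{10}\sum_{j,l}\langle y_{jl},z_{l+1,j}\rangle,$$
with indices modulo $n$. The guard tensor and the unsmoothed instance are
$$G(x,y,z)=\langle x,e\rangle M(y,z)+\langle y,e\rangle M(z,x)+\langle z,e\rangle M(x,y),\qquad T^0=D+\gamma G .$$

**Lemma 2 (Low rank).** *There are unit vectors $a_q^0,b_q^0,c_q^0\in U$ for $q\in[r]$, and a number $1\le\Lambda=O^*(1)$, such that*
$$T^0=\Lambda\sum_{q=1}^ra_q^0\otimes b_q^0\otimes c_q^0\qquad\text{and}\qquad|\langle b_q^0,e\rangle|=\Omega^*(\gamma)\ \text{ for all }q.$$
*After smoothing, with probability at least $1-6e^{-d/200}$,*
$$\|A-A^0\|\le2\rho,\qquad\sigma_r(P_{U^\perp}A)\ge\rho/4,\qquad\text{and likewise for }B\text{ and }C.\tag{6}$$

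From now on we assume (6), which is all that we use about the smoothing. If $\theta(t)$ is a gradient flow for $T^*$, then $\Lambda^{1/3}\theta(\Lambda^{4/3}t)$ is one for $\Lambda T^*$. We may therefore work with the target
$$T=\Lambda T^*=D+\gamma G+O^*(\rho).$$

## 5 Main theorem and proof sketch

**Theorem 1.** *For every $\omega_0\in(\omega,3)$ there are constants $c_0,C_0>0$ with the following property. For all large $r$ and all $d\ge4r$, there are unit vectors $a_q^0,b_q^0,c_q^0\in\mathbb R^d$ and an integer $N\ge c_0r^{3/\omega_0}$ such that, for every $0<\rho\le r^{-C_0}$, the following hold with probability at least $1-6e^{-d/200}$ over the smoothing.*

1. *$T^*$ has rank $r$, and $A,B,C$ have condition number $O(\sqrt r/\rho)$.*
2. *For every $k\le N/100$ and almost every $\xi\in\mathbb R^{3dk}$, there is $\delta_0>0$ such that for all $0<\delta<\delta_0$, gradient flow from $\delta\xi$ converges to a local minimum $\theta^*$ with*
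$$\left|\frac{2L(\theta^*)}{\|T^*\|_F^2}-\Big(1-\frac kN\Big)\right|\le\frac1N .$$

Taking $\omega_0=2.376$ gives $3/\omega_0>1.262$. So for $r\le k\le r^{1.26}$ the optimal loss is zero, while the flow ends with relative error $1-o(1)$. For random $\xi$ with a density, the probability of this outcome tends to one as $\delta\to0$.

**Corollary 1.** *In part 2 of Theorem 1, fix $\xi$ and $\delta<\delta_0$. For every sufficiently small constant step size, the gradient descent iterates $\theta^{(s)}$ started from $\delta\xi$ satisfy $\liminf_sL(\theta^{(s)})\ge L(\theta^*)$.*

We first show that components near distinct decoys stay there. We then show that the next component can only find an unused decoy. An induction over the components combines the two statements.

### 5.1 Local stability

Consider a component $(x,y,z)$ whose factors have positive inner products with $\hat x_\alpha,\hat y_\alpha,\hat z_\alpha$. We describe it by its *weight* $w_\alpha=\|x\|\|y\|\|z\|$ and its *deviations*
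$$u_\alpha^x=\frac{x}{\langle x,\hat x_\alpha\rangle}-\hat x_\alpha\in\hat x_\alpha^\perp,$$
with $u^y_\alpha,u^z_\alpha$ defined in the same way. The deviations determine the unit directions $\bar x_\alpha,\bar y_\alpha,\bar z_\alpha$.

When one component is assigned to each $\alpha\in S$, we call $v=(w_\alpha,u_\alpha^x,u_\alpha^y,u_\alpha^z)_{\alpha\in S}$ their *state*. We split each deviation into its $n^2$ blocks in $V$ and one more block for its part in $V^\perp$. Each weight also counts as a block. Let $\|v\|_*$ be the largest Euclidean norm of a block.

Let $\hat v$ be the state with all weights one and all deviations zero. Let $\mathcal B_S$ be the convex set of states whose weights lie in $[0,1+\epsilon]$ and whose deviation blocks have norm at most $\epsilon$.

**Lemma 3 (Local stability).** *For every $S\subseteq[n]^3$ there is a state $v^S=\hat v+O^*(\rho)$, whose directions $\bar x_\alpha$ lie in $\mathrm{col}(A)$, with the following property. Suppose that:*

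- *at time $t_0$, a set of components has its state in $\mathcal B_S$, with all weights at least $w_0>0$;*
- *the three squared factor norms of each of these components differ by at most $1/10$;*
- *on $[t_0,t_1]$, the tensor formed by all other components has norm at most $\zeta\le\epsilon^2/2$.*

*Then the state stays in $\mathcal B_S$ on $[t_0,t_1]$. Let $t_0'=t_0+3w_0^{-1/3}$. For $t\in[t_0',t_1]$, all weights are at least $1/2$ and*
$$\|v(t)-v^S\|_*\le e^{-\eta(t-t_0')/32}+O^*(\zeta).$$

The weights may start arbitrarily close to zero, so this lemma also covers the growth of a new component. We write $R^S$ for the residual at the state $v^S$:
$$R^S=T-\sum_{\alpha\in S}w_\alpha\,\bar x_\alpha\otimes\bar y_\alpha\otimes\bar z_\alpha=D_S+\gamma G+O^*(\rho).\tag{7}$$

### 5.2 Analysis of the residual

**Lemma 4 (Only decoys are stable).** *Let $|S|\le N/100$. Up to flipping two signs, every stable triple of $R^S$ equals $(\hat x_\alpha,\hat y_\alpha,\hat z_\alpha)+O^*(\epsilon^2)$ for some $\alpha\notin S$.*

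For triples of large value, rescaling row $i$ of $x$ together with column $i$ of $z$ is an almost flat direction. Stability then forces $y$ to carry the label $g_i$ whenever row $i$ is in use. Since the labels are not parallel, only one row can be in use.

For triples of small value, the guard tensor forces $x,y,z$ to be almost orthogonal to $U$. There the value is of order $\rho^3$, while some slice has norm at least of order $\rho^2$. This contradicts (5).

### 5.3 Deflation process and induction hypothesis

Fix $k\le N/100$. The following process describes the flow as $\delta\to0$, in the rescaled time $\tau=\delta t$.

> **Limiting deflation process.** Start with $S_0=\varnothing$ and $\tau_0=0$. All components are *dormant*, with $\vartheta_p(0)=\xi_p$. For $m=0,\dots,k-1$:
>
> 1. From time $\tau_m$, run (2) with $R=R^{S_m}$ on each dormant component.
> 2. Let $\tau_{m+1}$ be the first blow-up time, and let $p_{m+1}$ be the component that blows up. It is no longer dormant.
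> 3. Add to $S_m$ the decoy that Lemma 4 assigns to its limiting direction. Call the result $S_{m+1}$.

**Lemma 5.** *For almost every $\xi$, in each stage the conclusion of Lemma 1 holds for every dormant component, and their blow-up times are distinct. In particular, the process is well defined.*

**Proposition 1 (Induction hypothesis).** *Fix $\xi$ as in Lemma 5 and put $\tau_{k+1}=\infty$. Let $0\le m\le k$ and $\tau\in(\tau_m,\tau_{m+1})$.*

*(a) For all small $\delta$, at time $\tau/\delta$ the components $p_1,\dots,p_m$ have their state in $\mathcal B_{S_m}$, with all weights at least $1/2$.*

*(b) Every other component satisfies $\theta_p(\tau/\delta)/\delta\to\vartheta_p(\tau)$ as $\delta\to0$.*

When $m=k$, every component occupies its own decoy, and Lemma 3 keeps it there forever. The other $N-k$ decoys are never fitted, which gives Theorem 1.

## 6 Conclusion

We showed that gradient flow from small random initialization needs more than $r^{1.26}$ components on some smoothed rank-$r$ tensors, even to reduce the loss by a constant factor. For this algorithm, this gives the lower bound asked for by Arvanitakis et al. (2026).

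The result has three limitations. It does not apply to ALS. The threshold $\delta_0$ is not quantified, so we do not claim the same behavior at inverse-polynomial initialization scales. Finally, the smoothing level must be below a specific inverse polynomial in $r$. The optimal exponent also remains open: our construction would give $3/2$ if $\omega=2$, and cannot go further.

## References

- Absil, P.-A., Mahony, R., and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*
- Arvanitakis, D., Srinivas, V., and Vijayaraghavan, A. (2025). Guarantees for alternating least squares in overparameterized tensor decompositions. *NeurIPS*.
- Arvanitakis, D., Srinivas, V., and Vijayaraghavan, A. (2026). Open problem: How much overparametrization is needed for ALS in tensor decomposition? *COLT*, PMLR 336:7105–7110.
- Bertsekas, D. and Tsitsiklis, J. (1989). *Parallel and Distributed Computation: Numerical Methods*.
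- Bhaskara, A., Charikar, M., Moitra, A., and Vijayaraghavan, A. (2014). Smoothed analysis of tensor decompositions. *STOC*.
- Coppersmith, D. and Winograd, S. (1990). Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.*
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*.
- Derksen, H. (2016). On the nuclear norm and the singular value decomposition of tensors. *Found. Comput. Math.*
- Ge, R., Ren, Y., Wang, X., and Zhou, M. (2021). Understanding deflation process in over-parametrized tensor decomposition. *NeurIPS*.
- Kunin, D., Marchetti, G. L., Chen, F., Karkada, D., Simon, J. B., DeWeese, M. R., Ganguli, S., and Miolane, N. (2025). Alternating gradient flows: A theory of feature learning in two-layer neural networks. *NeurIPS*.
- Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., and Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.*
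- Li, Z., Luo, Y., and Lyu, K. (2021). Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. *ICLR*.
- Łojasiewicz, S. (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna.
- Razin, N., Maman, A., and Cohen, N. (2021). Implicit regularization in tensor factorization. *ICML*.
- Ribot, A., Horobet, E., Seigal, A., and Turatti, E. T. (2024). Decomposing tensors via rank-one approximations. Preprint.
- Strassen, V. (1969). Gaussian elimination is not optimal. *Numer. Math.*
- Vannieuwenhoven, N., Nicaise, J., Vandebril, R., and Meerbergen, K. (2014). On generic nonexistence of the Schmidt–Eckart–Young decomposition for complex tensors. *SIAM J. Matrix Anal. Appl.*
- Wang, X., Wu, C., Lee, J. D., Ma, T., and Ge, R. (2020). Beyond lazy training for over-parameterized tensor decomposition. *NeurIPS*.
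- Yarotsky, D., Golikov, E., and Gusev, Y. (2026). Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484.
- Zhang, D., Tang, X., Yin, X., Chen, X., Qian, J., and Zou, D. (2026). VALG: An agentic system for ML theory research. arXiv:2608.13060.

## Overview of the Appendix

Appendix A proves the properties of the construction. Appendix B proves local stability, and Appendix C classifies the stable triples of the residual. Appendix D shows that gradient flow follows the deflation process. Appendix E proves Theorem 1 and Corollary 1.

## A Proofs for the construction

**Lemma A.1.** *The guard tensor has the following properties.*

*(a) For every $\alpha$, we have $G(\cdot,\hat y_\alpha,\hat z_\alpha)=G(\hat x_\alpha,\cdot,\hat z_\alpha)=G(\hat x_\alpha,\hat y_\alpha,\cdot)=0$.*

*(b) For every $S$, we have $D_S(\cdot,f,f)=D_S(f,\cdot,f)=D_S(f,f,\cdot)=0$.*

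*(c) $M(f,f)\ge1$, and the singular values of $M$ on $V$ lie in $[1/110,\,2]$.*

*Proof.* Suppose $u\in V$ is supported in column $i$ and $u'\in V$ is supported in row $i$. Then $\langle u,f\rangle\ne0$ requires $i>n/2$, while $\langle u',f\rangle\ne0$ requires $i\le n/2$. So $\langle u,f\rangle\langle u',f\rangle=0$. The second term of $M$ pairs column $i$ with row $i+1$, so $M(u,u')=0$ as well. The pairs $(\hat x_\alpha,\hat y_\alpha)$, $(\hat y_\alpha,\hat z_\alpha)$ and $(\hat z_\alpha,\hat x_\alpha)$ are all of this type, and their entries are orthogonal to $e$. This gives (a) and (b).

As a matrix, $M=ff^\top+\Pi/10$ for a permutation matrix $\Pi$. Since $f$ has nonnegative entries, $f^\top\Pi f\ge0$. Hence $M(f,f)\ge1$, and the Sherman–Morrison formula gives $\|M^{-1}\|\le10+100$. Clearly $\|M\|\le2$. ∎

**Proof of Lemma 2.** Take the $\lceil\log_{n_0}n\rceil$-th Kronecker power of the decomposition in (F1), and restrict it to $n\times n$ matrices. This writes $\mathrm{tr}(XYZ)$ as a sum of $O(n^{\omega_0})$ rank-one terms, each of norm $O^*(1)$.

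For $s\in\{1,2\}$, let $X_s,Y_s,Z_s$ be the matrices formed by the $s$-th coordinates of the blocks of $x,y,z$. Let $\Gamma_s$ be the diagonal matrix formed by the $s$-th coordinates of $g_1,\dots,g_n$. Then
$$D(x,y,z)=\sum_{i,j,l}\langle x_{ij},g_l\rangle\langle y_{jl},g_i\rangle\langle z_{li},g_j\rangle=\sum_{s_1,s_2,s_3}\mathrm{tr}\big((\Gamma_{s_2}X_{s_1})(\Gamma_{s_3}Y_{s_2})(\Gamma_{s_1}Z_{s_3})\big).$$
So $D$ is a sum of $O(n^{\omega_0})$ rank-one terms of norm $O^*(1)$, with factors in $V$. The singular value decomposition of $M$ writes $\gamma G$ as a sum of $6n^2$ rank-one terms with norms in $[\gamma/110,2\gamma]$.

Write each nonzero term as $a\otimes b\otimes c$ with $\|a\|=\|c\|=1$. Let $\Lambda$ be the maximum of $1$ and all the norms $\|b\|$. Each $b$ either lies in $V$, or is a multiple of $e$ of norm at least $\gamma/110$. Put $b^\perp=e$ in the first case and $b^\perp=f$ in the second. Split the term in two using
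$$b=b^++b^-,\qquad b^\pm=\frac b2\pm\sqrt{\Lambda^2-\|b\|^2/4}\;b^\perp .$$
Then $b^\pm/\Lambda$ are unit vectors in $U$, and $|\langle b^\pm,e\rangle|\ge\gamma/220$.

If $C_1$ is large, this uses at most $r-2$ terms. We reach exactly $r$ by adding groups of two or three terms that sum to zero. They have first and third factors $e$, and middle factors $\{e,-e\}$ or $\{e,-\frac12e\pm\frac{\sqrt3}2f\}$.

Finally, $P_{U^\perp}A^0=0$ and $\dim U=2n^2+1\le r\le d/4$. Apply (F2) with $s=\sqrt d/10$. Except with probability $2e^{-d/200}$, we get $\|A-A^0\|\le1.6\rho$ and $\sigma_r(P_{U^\perp}A)\ge(\sqrt{3/4}-0.6)\rho\ge\rho/4$. The same holds for $B$ and $C$. ∎

## B Proofs for local stability

We write the flow as a relaxation toward a maximum-norm contraction. Such contractions tolerate different speeds in different coordinates, as in the theory of asynchronous iterations (Bertsekas and Tsitsiklis, 1989).

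Fix $S$. For a tensor $T'$ near $D$ and a state $v\in\mathcal B_S$, let
$$R_\alpha=T'-\sum_{\beta\in S\setminus\{\alpha\}}w_\beta\,\bar x_\beta\otimes\bar y_\beta\otimes\bar z_\beta,\qquad h_\alpha=R_\alpha(\cdot,\bar y_\alpha,\bar z_\alpha).$$
Define a new state $\Phi_{T'}(v)$ with weights and deviations
$$\Phi^w_\alpha=R_\alpha(\bar x_\alpha,\bar y_\alpha,\bar z_\alpha),\qquad\Phi^x_\alpha=\frac{h_\alpha}{\langle h_\alpha,\hat x_\alpha\rangle}-\hat x_\alpha,$$
and with $\Phi^y_\alpha,\Phi^z_\alpha$ defined cyclically.

**Lemma B.1.** *For $\|T'-D\|_F\le\epsilon^2$ and $v\in\mathcal B_S$, the map $\Phi_{T'}(v)$ is $(1-\eta)$-Lipschitz in $v$ for the norm $\|\cdot\|_*$, and $O^*(1)$-Lipschitz in $T'$. Moreover $\|\Phi_{T'}(v)-\hat v\|_*<\epsilon$.*

*Proof.* Write $v=(w,u)$ for the weights and deviations. If $T'=D$ and $u=0$, then (P1) gives $h_\alpha=\hat x_\alpha$ for every choice of weights. Hence
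$$\Phi_D(w,0)=\hat v.\tag{8}$$
On the whole domain, $\langle h_\alpha,\hat x_\alpha\rangle=1+O^*(\epsilon)$. So $\Phi$ is built from sums of $O^*(1)$ multilinear expressions, normalizations of vectors of norm close to one, and divisions by numbers close to one. There are $O^*(1)$ blocks, so $\|\cdot\|_*$ and the Euclidean norm agree up to a factor $O^*(1)$. It follows that the first and second derivatives of $\Phi$ in $(v,T')$ are $O^*(1)$.

We now compute the derivative in $v$ at $T'=D$ and $u=0$. By (8), the derivative in $w$ vanishes. Under a variation $u$ of the deviations, $\bar x_\alpha$ changes by $u^x_\alpha\perp\hat x_\alpha$ to first order, and similarly for $\bar y_\alpha$ and $\bar z_\alpha$.

The derivative of $\Phi^w_\alpha$ is zero. Indeed, the term of $D$ indexed by $\alpha$ is stationary. Every other term is a product of three inner products, two of which vanish by (P1).

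Set $w_\beta=0$ and $u_\beta=0$ for $\beta\notin S$. By (P1), the variation of $h_\alpha$ is $\sum_{\beta\ne\alpha}\lambda_\beta\hat x_\beta$, where
$$\begin{aligned}\lambda_\beta={}&\langle\hat z_\alpha,\hat z_\beta\rangle\big[(1-w_\beta)\langle\hat y_\beta,u^y_\alpha\rangle-w_\beta\langle\hat y_\alpha,u^y_\beta\rangle\big]\\&+\langle\hat y_\alpha,\hat y_\beta\rangle\big[(1-w_\beta)\langle\hat z_\beta,u^z_\alpha\rangle-w_\beta\langle\hat z_\alpha,u^z_\beta\rangle\big].\end{aligned}$$
At most one of the two lines is nonzero. Each decoy factor lies in a single block, and $|1-w_\beta|+w_\beta\le1+2\epsilon$. Therefore $|\lambda_\beta|\le\mu(1+2\epsilon)\|u\|_*$.

By (P2), the vectors $\hat x_\beta$ with $\lambda_\beta\ne0$ lie in distinct blocks and are orthogonal to $\hat x_\alpha$. So the variation of $\Phi^x_\alpha$ equals that of $h_\alpha$, and each of its blocks has norm at most $\mu(1+2\epsilon)\|u\|_*$. The same holds for $\Phi^y_\alpha$ and $\Phi^z_\alpha$.

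By the bound on second derivatives, the derivative in $v$ has norm at most $\mu+O^*(\epsilon)\le1-\eta$ on the whole domain. The domain is convex, so this gives the Lipschitz bound. Comparing $(w,u)$ with $(w,0)$ and using (8),
$$\|\Phi_{T'}(v)-\hat v\|_*\le(1-\eta)\epsilon+O^*(\epsilon^2)<\epsilon.\qquad∎$$

**Proof of Lemma 3.**

*The fixed point.* We have $\|T-D\|_F=O^*(\gamma)\le\epsilon^2/2$. By Lemma B.1, $\Phi_T$ is a contraction of $\mathcal B_S$ into itself. Let $v^S$ be its fixed point. By (8) and Lemma A.1(a), $\Phi_{T^0}(\hat v)=\hat v$. Hence
$$\|v^S-\hat v\|_*\le\eta^{-1}\|\Phi_T(\hat v)-\Phi_{T^0}(\hat v)\|_*=O^*(\rho).$$
At the fixed point $h_\alpha=w_\alpha\bar x_\alpha$, which says that $R^S(\cdot,\bar y_\alpha,\bar z_\alpha)=0$. Let $P$ be the projection onto $\mathrm{col}(A)^\perp$. Applying $P$ removes the contribution of $T$ and leaves
$$\sum_{\beta\in S}w_\beta\langle\bar y_\alpha,\bar y_\beta\rangle\langle\bar z_\alpha,\bar z_\beta\rangle\,P\bar x_\beta=0\qquad\text{for all }\alpha\in S.$$
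By (P1), the coefficient matrix is $I+O^*(\rho)$, which is invertible. So every $\bar x_\beta$ lies in $\mathrm{col}(A)$.

*The flow in state coordinates.* Let $T'(t)$ be $T$ minus the components not assigned to $S$. Then $\|T'(t)-D\|_F\le\epsilon^2$. For the component $(x,y,z)$ assigned to $\alpha$, equation (1) reads $\dot x=\|y\|\|z\|(h_\alpha-w_\alpha\bar x)$. Differentiating the definitions of the weight and the deviation gives
$$\dot w_\alpha=\big(\|x\|^2\|y\|^2+\|y\|^2\|z\|^2+\|z\|^2\|x\|^2\big)(\Phi^w_\alpha-w_\alpha),$$
$$\dot u^x_\alpha=\frac{\|y\|\|z\|\langle h_\alpha,\hat x_\alpha\rangle}{\langle x,\hat x_\alpha\rangle}(\Phi^x_\alpha-u^x_\alpha).$$
Thus every block $b$ of the state satisfies
$$\dot v_b=\kappa_b(t)\big(\Phi_{T'(t)}(v)_b-v_b\big),\qquad\kappa_b(t)>0.\tag{9}$$

*Invariance and growth.* By (9) and Lemma B.1, a deviation block of norm $\epsilon$ moves strictly inward. A weight equal to $1+\epsilon$ decreases, and a positive weight below $1-\epsilon$ increases. So the state remains defined and stays in $\mathcal B_S$.

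While $w_\alpha\le1/2$, the AM–GM inequality gives $\dot w_\alpha\ge3w_\alpha^{4/3}(1/2-\epsilon)\ge w_\alpha^{4/3}$. Equivalently, $\frac d{dt}w_\alpha^{-1/3}\le-1/3$. So all weights are at least $1/2$ from time $t_0'$ on.

*Convergence.* The differences of squared factor norms are conserved. After time $t_0'$ all factor norms therefore lie in $[1/2,2]$, and every $\kappa_b$ is at least $1/16$. Let $\Delta(t)=\|v(t)-v^S\|_*$. For a block attaining this maximum, (9) and Lemma B.1 give
$$\frac d{dt}\|v_b-v^S_b\|\le\kappa_b\big(-\eta\Delta+n^K\zeta\big).$$
So the upper right derivative of $\Delta$ is at most $-\eta\Delta/32$ whenever $\Delta>2n^K\zeta/\eta$. Since $\Delta(t_0')\le1$, the claimed bound follows. ∎

## C Proofs for the residual

In this section $|S|\le N/100$, $R=R^S$, and $(x,y,z)$ is a stable triple of $R$ with value $\sigma$. Lemma 4 follows from the next two lemmas, because $\gamma^{1/4}=\epsilon^2$.

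**Lemma C.1 (Large values).** *If $\sigma\ge n^{-3}$, then up to flipping two signs, $(x,y,z)=(\hat x_\alpha,\hat y_\alpha,\hat z_\alpha)+O^*(\gamma^{1/4})$ for some $\alpha\notin S$.*

*Proof.* By (7), $R=D_S+O^*(\gamma)$. Both $\sigma$ and $1/\sigma$ are $O^*(1)$.

Fix $i\in[n]$. Let $P_i$ project onto the blocks in row $i$, and let $Q_i$ project onto the blocks in column $i$. Applying $P_i$ in the first mode or $Q_i$ in the third selects the same decoys, namely those with first index $i$. Therefore
$$D_S(P_ix,\cdot,z)=D_S(x,\cdot,Q_iz)=D_S(P_ix,\cdot,Q_iz)\in W_i,\tag{10}$$
where $W_i\subset V$ is the space of vectors all of whose blocks are multiples of $g_i$.

Let $\pi=\|P_ix\|^2$ and $\pi'=\|Q_iz\|^2$. By (3), $R(P_ix,y,z)=\sigma\pi$ and $R(x,y,Q_iz)=\sigma\pi'$. So (10) gives $\pi'=\pi+O^*(\gamma)$. We test (4) with
$$x'=P_ix-\pi x,\qquad z'=Q_iz-\pi'z,\qquad y'=h/\sigma,\quad\text{where }h=R(x',\cdot,z).$$
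These are admissible, since $x'\perp x$, $z'\perp z$, and $\langle h,y\rangle=\sigma\langle x',x\rangle=0$.

We have $\|x'\|^2=\pi(1-\pi)$ and $\|z'\|^2=\pi'(1-\pi')$. By (3) and (10),
$$2R(x',y,z')=2\sigma\pi(1-\pi')+O^*(\gamma)=\sigma\big(\|x'\|^2+\|z'\|^2\big)+O^*(\gamma),$$
$$R(x,\cdot,z')=h+O^*(\gamma).$$
Substituting into (4) gives $4\|h\|^2/\sigma\le\|h\|^2/\sigma+O^*(\gamma)$. Hence $h=O^*(\gamma^{1/2})$. Since $h=D_S(P_ix,\cdot,z)-\sigma\pi y+O^*(\gamma)$, equation (10) yields
$$\|P_ix\|^2\,\mathrm{dist}(y,W_i)=O^*(\gamma^{1/2}).\tag{11}$$

For $i\ne i'$, unit vectors in $W_i$ and $W_{i'}$ are at distance at least $\sqrt{2-2\mu}\ge n^{-3}/2$. Also, $y$ is within $2\,\mathrm{dist}(y,W_i)$ of some unit vector in $W_i$. So at most one index has $\mathrm{dist}(y,W_i)<n^{-3}/8$. By (11), there is an index $i^*$ such that $P_ix$ and $Q_iz$ are $O^*(\gamma^{1/4})$ for all $i\ne i^*$.

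The same argument in the other two cyclic positions gives indices $j^*$ and $l^*$. By (3), the parts of $x,y,z$ in $V^\perp$ are $O^*(\gamma)$. So up to errors $O^*(\gamma^{1/4})$, the vectors $x,y,z$ are supported in the blocks $(i^*,j^*)$, $(j^*,l^*)$, $(l^*,i^*)$ respectively. With $\alpha=(i^*,j^*,l^*)$,
$$\sigma x=R(\cdot,y,z)=\mathbf 1\{\alpha\notin S\}\,\langle y,\hat y_\alpha\rangle\langle z,\hat z_\alpha\rangle\,\hat x_\alpha+O^*(\gamma^{1/4}).$$
As $\sigma\ge n^{-3}$, this forces $\alpha\notin S$ and $x=\pm\hat x_\alpha+O^*(\gamma^{1/4})$. The same holds for $y$ and $z$. The product of the three signs is positive because $\sigma>0$. ∎

**Lemma C.2 (Small values).** *There is no stable triple with $\sigma<n^{-3}$.*

*Proof.* Suppose there is one. Write $R=D_S+\gamma G+E$ with $\|E\|_F=O^*(\rho)$, and put $\tilde\sigma=\sigma+\|E\|_F\le2n^{-3}$. By (5), the slices of $D_S+\gamma G$ at $x$, at $y$ and at $z$ have operator norm at most $\tilde\sigma$.

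*Step 1: testing the slices.* We evaluate the slice at $x$ on three kinds of pairs: $(\hat y_\alpha,\hat z_\alpha)$ with $\alpha\notin S$, the pair $(f,f)$, and $(\tilde y,e)$ with $\tilde y\in V$ a unit vector. By (P1) and Lemma A.1, the results are $\langle x,\hat x_\alpha\rangle$, $\gamma\langle x,e\rangle M(f,f)$ and $\gamma M(x,\tilde y)$ respectively. Therefore
$$|\langle x,\hat x_\alpha\rangle|\le\tilde\sigma\ \text{ for }\alpha\notin S,\qquad\gamma|\langle x,e\rangle|\le\tilde\sigma,\qquad\gamma\|P_Vx\|\le110\,\tilde\sigma.\tag{12}$$
The cyclic analogues hold for $y$ and $z$.

*Step 2: the value is $O^*(\rho)$.* Call a block $(i,j)$ *exhausted* if $(i,j,l)\in S$ for every $l$. There are at most $|S|/n\le n^2/100$ exhausted blocks. By Cauchy–Schwarz, they contribute at most $\frac2n\cdot\frac n{10}=\frac15$ to $|\langle x,f\rangle|$.

In any other block, (12) and $\|g_l-(1,0)\|\le n^{-2}$ bound the first coordinate of $x_{ij}$ by $\tilde\sigma+n^{-2}\le2n^{-2}$. These blocks contribute at most $\frac{n^2}4\cdot\frac2n\cdot2n^{-2}=\frac1n$. So $|\langle x,f\rangle|\le1/4$, and likewise for $y$ and $z$.

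Each of $|M(y,z)|$, $|M(z,x)|$, $|M(x,y)|$ is thus at most $\frac1{16}+\frac1{10}\le\frac16$. Using (12) again,
$$\gamma|G(x,y,z)|\le\tilde\sigma/2,\qquad|D_S(x,y,z)|\le N\tilde\sigma^3\le\tilde\sigma/4.$$
Since $\sigma=R(x,y,z)$, we get $\tilde\sigma\le\frac34\tilde\sigma+2\|E\|_F$. So $\tilde\sigma=O^*(\rho)$.

*Step 3: the value is cubic in $\rho$.* By (12), the projections of $x,y,z$ onto $U$ are now $O^*(\rho/\gamma)$. Recall that
$$R=\Lambda\sum_{q=1}^ra_q\otimes b_q\otimes c_q-\sum_{\alpha\in S}w_\alpha\,\bar x_\alpha\otimes\bar y_\alpha\otimes\bar z_\alpha.\tag{13}$$
There are $O^*(1)$ terms. By (6) and Lemma 3, every factor is within $O^*(\rho)$ of a unit vector in $U$. So its inner products with $x,y,z$ are $O^*(\rho/\gamma)$, and
$$\sigma=O^*(\rho^3/\gamma^3).\tag{14}$$

*Step 4: a slice is at least quadratic in $\rho$.* By (3), (13) and Lemma 3, $x=R(\cdot,y,z)/\sigma$ lies in $\mathrm{col}(A)$. So $\|A^\top x\|\ge\sigma_r(A)\ge\rho/4$.

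Define $\nu\in\mathbb R^r$ by $\nu_q=\Lambda\langle a_q,x\rangle\langle b_q,e\rangle$. By Lemma 2 and (6), $|\langle b_q,e\rangle|=\Omega^*(\gamma)$ for all $q$. Hence $\|\nu\|=\Omega^*(\gamma\rho)$. Let $\tilde z$ be the unit vector in the direction of $P_{U^\perp}C\nu$. By (6),
$$T(x,e,\tilde z)=\langle C\nu,\tilde z\rangle=\|P_{U^\perp}C\nu\|=\Omega^*(\gamma\rho^2).$$

For $\alpha\in S$, we have $\langle\bar x_\alpha,x\rangle=O^*(\rho/\gamma)$, $\langle\bar y_\alpha,e\rangle=O^*(\rho)$ and $\langle\bar z_\alpha,\tilde z\rangle=O^*(\rho)$. So (13), (5) and (14) give
$$T(x,e,\tilde z)=R(x,e,\tilde z)+O^*(\rho^3/\gamma)\le\sigma+O^*(\rho^3/\gamma)=O^*(\rho^3/\gamma^3).$$
The two bounds imply $\gamma^4=O^*(\rho)$. This contradicts $\rho\le\gamma^5$ when $K_0$ is large. ∎

## D Proofs for the deflation process

**Proof of Lemma 1.** Let $\mathcal X$ be the span of all vectors $R(\cdot,y,z)$, and define $\mathcal Y,\mathcal Z$ in the same way. The part of $\vartheta$ orthogonal to $\mathcal H=\mathcal X\times\mathcal Y\times\mathcal Z$ is constant under (2), and it does not affect the rest. It therefore suffices to prove the lemma for $\vartheta\in\mathcal H$.

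Put $\phi=\vartheta/\|\vartheta\|$ and change time by $ds=\|\vartheta\|\,d\tau$. Since $R$ is homogeneous of degree three,
$$\frac{d\phi}{ds}=\nabla R(\phi)-3R(\phi)\phi,\qquad\frac d{ds}\log\|\vartheta\|=3R(\phi).\tag{15}$$
The first equation is gradient ascent on the unit sphere of $\mathcal H$. By (F3), for almost every start, $\phi$ converges to a point $\phi^*=(\phi_x,\phi_y,\phi_z)$ such that, with $\lambda=R(\phi^*)$,
$$\nabla R(\phi^*)=3\lambda\phi^*,\qquad\nabla^2R(\phi^*)-3\lambda I\preceq0\ \text{ on }\mathcal H\cap(\phi^*)^\perp.\tag{16}$$

We claim that $\lambda>0$. The matrix $\nabla^2R(\phi^*)$ has zero diagonal blocks, so its trace is zero. Also $\nabla^2R(\phi^*)\phi^*=6\lambda\phi^*$. The form in (16) therefore has trace $-3\lambda(\dim\mathcal H+1)$, which gives $\lambda\ge0$.

If $\lambda=0$, the form is negative semidefinite with zero trace, so $\nabla^2R(\phi^*)=0$. Then $R(\phi_x,\cdot,\cdot)=0$, so $\phi_x\perp\mathcal X$ and hence $\phi_x=0$. In the same way $\phi_y=\phi_z=0$, which is impossible.

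Since $\lambda>0$, the first part of (16) gives $\|\phi_x\|^2=\|\phi_y\|^2=\|\phi_z\|^2=1/3$. For the unit vectors $\sqrt3\phi_x,\sqrt3\phi_y,\sqrt3\phi_z$ and $\sigma=3^{3/2}\lambda$, condition (16) gives (3), and it gives (4) for variations in $\mathcal H$. A part orthogonal to $\mathcal H$ only increases the right side of (4). So these vectors form a stable triple.

Finally, by (15), $\|\vartheta\|$ grows exponentially in $s$. So the total time $\int ds/\|\vartheta\|$ is finite, and all three factor norms tend to infinity. ∎

**Proof of Lemma 5.** Let $\mathcal N$ be a Borel null set containing the exceptional sets of Lemma 1 for the finitely many tensors $R^S$ with $|S|\le N/100$. Call a stage *regular* if all dormant components start it outside $\mathcal N$ and have distinct blow-up times.

Multiplying a starting point of (2) by $c>0$ divides its blow-up time by $c$. So the set of points with a given finite blow-up time meets each ray at most once, and is null. For each fixed $S$, the starting configurations that make a stage irregular thus form a null set.

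Now fix $m$ and distinct indices $p_1,\dots,p_m$. Consider those $\xi$ for which the first $m$ stages are regular, with these components blowing up in this order, and the next stage is irregular. Dormant components do not influence the others. Hence $\tau_1,\dots,\tau_m$ and $S_1,\dots,S_m$ are determined by $\xi_{p_1},\dots,\xi_{p_m}$.

Once these values are fixed, each remaining $\vartheta_p(\tau_m)$ is obtained from $\xi_p$ by composing fixed smooth flows for fixed times. This map is a diffeomorphism between open sets, so preimages of null sets are null. By Fubini's theorem, the set of $\xi$ under consideration is null. A finite union over $m$ and $p_1,\dots,p_m$ finishes the proof. ∎

**Proof of Proposition 1.** Let $\vartheta_p^\delta(\tau)=\theta_p(\tau/\delta)/\delta$. By (1), it solves (2) with the time-dependent tensor $R(\tau/\delta)$. This tensor is bounded uniformly over $\delta\le1$ and over time, because the loss decreases. The limit $\vartheta_p$ solves (2) with the tensor $R_\infty(\tau)$, which equals $R^{S_m}$ on $[\tau_m,\tau_{m+1})$.

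We use induction on $m$. Fix $\tau\in(\tau_m,\tau_{m+1})$, and call the components other than $p_1,\dots,p_m$ dormant. By Lemma 5, their limits $\vartheta_p$ are bounded on $[0,\tau]$, say by $H$. We stop the flow if a dormant $\vartheta^\delta_p$ reaches norm $H+1$ during the interval under consideration. Until then, the dormant components form a tensor of norm at most $\zeta=k(H+1)^3\delta^3$.

For $m=0$, the residual is $T+O(\delta^3)=R^\varnothing+O(\delta^3)$ until the stopping time. Grönwall's inequality gives $\vartheta_p^\delta\to\vartheta_p$ uniformly up to that time. So for small $\delta$ no stop occurs on $[0,\tau]$, and (b) holds. Part (a) is empty.

Let $m\ge1$, and choose $\tau^-\in(\tau_{m-1},\tau_m)$ close to $\tau_m$. We consider the interval $[\tau^-,\tau]$. Let $W$ be the product of the three factor norms of $\vartheta_{p_m}(\tau^-)$. By Lemma 1, $W\to\infty$ as $\tau^-\uparrow\tau_m$. By Lemma 4, once $\tau^-$ is close enough, the deviations of $\vartheta_{p_m}(\tau^-)$ from its decoy have norm less than $\epsilon/2$. This decoy is not in $S_{m-1}$.

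Apply the induction hypothesis at $\tau^-$. For small $\delta$, at time $\tau^-/\delta$ the components $p_1,\dots,p_m$ have their state in $\mathcal B_{S_m}$, with weights at least $w_0=\delta^3W/8$. Their squared factor norms differ by $O(\delta^2)$. So Lemma 3 applies until the stopping time.

From rescaled time $\tau^-+6W^{-1/3}$ on, all these weights are at least $1/2$. After a further rescaled time $\sqrt\delta$, the state is within $e^{-\eta/(32\sqrt\delta)}+O^*(\zeta)$ of $v^{S_m}$. From then on the residual is $R^{S_m}+o(1)$ as $\delta\to0$. Integrating up to the smaller of $\tau$ and the stopping time, we obtain
$$\limsup_{\delta\to0}\int_{\tau^-}\|R(s/\delta)-R_\infty(s)\|_F\,ds\le C'\big(\tau_m-\tau^-+W^{-1/3}\big),$$
where $C'$ does not depend on $\tau^-$.

For each dormant $p$, the induction hypothesis gives $\vartheta_p^\delta(\tau^-)\to\vartheta_p(\tau^-)$. By Grönwall's inequality, on the same interval,
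$$\limsup_{\delta\to0}\ \sup_s\|\vartheta_p^\delta(s)-\vartheta_p(s)\|\le C''\big(\tau_m-\tau^-+W^{-1/3}\big),$$
where $C''$ also does not depend on $\tau^-$. The right side tends to zero as $\tau^-\uparrow\tau_m$.

Choose $\tau^-$ so that the right side is below one and $\tau^-+6W^{-1/3}<\tau$. Then no stop occurs for small $\delta$, which proves (a). Since $\vartheta^\delta_p(\tau)$ does not depend on $\tau^-$, letting $\tau^-\uparrow\tau_m$ proves (b). ∎

## E Proofs for Theorem 1 and Corollary 1

**Proof of Theorem 1.** We use the vectors from Lemma 2. The choice of $n$ gives $N=n^3\ge c_0r^{3/\omega_0}$. With $C_0=40K_0$, the condition $\rho\le r^{-C_0}$ implies $\rho\le\gamma^5$.

Under (6), the singular values of $A,B,C$ lie in $[\rho/4,\sqrt r+2\rho]$. In particular, these matrices have full column rank. So the flattenings of $T^*$ have rank $r$, which proves part 1.

For part 2, we work with the rescaled target $T$. This only changes $\delta_0$ and leaves relative errors unchanged. Fix $\xi$ as in Lemma 5, and let $S=S_k$, so that $|S|=k$.

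By Proposition 1 with $m=k$, for all small $\delta$ there is a time at which all $k$ components have their state in $\mathcal B_S$, with weights at least $1/2$. Lemma 3 with $\zeta=0$ shows that the state converges to $v^S$. The weight and the conserved differences of squared norms determine the three factor norms continuously. So the parameters converge to a point $\theta^*$.

The state $v^S$ lies in the interior of $\mathcal B_S$, and the squared factor norms at $\theta^*$ differ by $O(\delta^2)$. Hence Lemma 3 also applies to the flow started from any $\theta$ near $\theta^*$. The state of that flow converges to $v^S$ while the loss decreases, so $L(\theta)\ge L(\theta^*)$. Thus $\theta^*$ is a local minimum.

By (P1), the decoys are orthonormal tensors. So (7) gives
$$\|R^S\|_F^2=N-k+O^*(\gamma),\qquad\|T\|_F^2=N+O^*(\gamma).$$
Their ratio is within $1/N$ of $1-k/N$. ∎

**Proof of Corollary 1.** We use the capture argument of Absil et al. (2005). Let $\ell=L-L(\theta^*)$. On a small ball around $\theta^*$, we have $\ell\ge0$ and $\nabla L$ is Lipschitz. On this ball the Łojasiewicz inequality $\|\nabla L\|\ge c\,\ell^{\,a}$ also holds, for some $c>0$ and $a\in(0,1)$.

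For a small step size, consecutive iterates in the ball satisfy
$$\ell(\theta^{(s)})-\ell(\theta^{(s+1)})\ge\tfrac12\|\nabla L(\theta^{(s)})\|\,\|\theta^{(s+1)}-\theta^{(s)}\|.$$
By concavity of $\ell\mapsto\ell^{1-a}$, it follows that
$$\|\theta^{(s+1)}-\theta^{(s)}\|\le\frac2{c(1-a)}\Big(\ell(\theta^{(s)})^{1-a}-\ell(\theta^{(s+1)})^{1-a}\Big).$$
The right side telescopes. So there is a neighborhood of $\theta^*$, the same for all small step sizes, from which the iterates never leave the ball.

Gradient flow enters this neighborhood in finite time. Gradient descent is its Euler discretization, so it enters too when the step size is small enough. From then on, $L(\theta^{(s)})\ge L(\theta^*)$. ∎
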